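# When Limited Splitting in Routing Costs Nothing: Characterization and Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a network with $L$ links and $N$ users, the optimal multipath utility can be reached with $N+L$ paths in total, but one user may need $L$ of them. Wang, Tan, Xu and Tang asked when the optimum remains exactly attainable if user $i$ is limited to $k_i$ paths. We answer this question up to a universal constant. To any allocation we attach numbers $\tau_i\ge0$, computed from $\ell_1$ Lewis weights, whose sum is at most $L$. We prove that its user rates and link loads can be reproduced exactly with at most $1+\lceil30\tau_i\rceil$ paths for every user $i$ simultaneously. The limits therefore cost nothing if some optimal allocation has $\tau_i\le(k_i-1)/30$ for all $i$, and only if some optimal allocation has $\tau_i\le k_i-1$ for all $i$. In particular, two paths per user suffice whenever all $\tau_i\le1/30$ at an optimum, whatever the size of the network. No such threshold exists for one path. The underlying result is a Shapley–Folkman theorem with a prescribed budget for each summand. Its proof combines Morse theory with the KKM lemma, and establishes existence without giving an efficient algorithm.**

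## I. Introduction

Splitting the traffic of a user over several paths improves the use of link capacity, but each extra path needs forwarding and transport state. A practical system allows each user a small number of paths. The designer needs to know how small this number can be before performance suffers.

Wang, Tan, Xu and Tang [1] studied this issue for network utility maximization. They showed that some optimal multipath allocation uses at most $N+L$ paths, and deduced a bound on the cost of single-path routing. They then formulated the problem in which user $i$ may use $k_i$ paths, and left open the conditions under which the multipath relaxation solves it exactly [1, Sec. V-C]. When all $k_i=1$, the problem is NP-hard [2].

The count $N+L$ suggests that $1+\lceil L/N\rceil$ paths per user should be enough. This is false. Take $L$ parallel links of unit capacity, with $n$ users confined to each link and one more user that can use them all. Under logarithmic utilities every user has optimal rate $L/(nL+1)$. The last user then needs all $L$ links, however large $n$ is. The reason is that no other user can compensate for a change in its splitting.

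This paper measures the share $\tau_i$ of the network's flexibility that belongs to user $i$, and proves that $1+\lceil30\tau_i\rceil$ paths suffice for all users at once. No rate is reduced and no capacity is added. For almost every allocation, reproducing its rates and loads on its own paths takes at least $\sum_i(1+\tau_i)$ paths, so the bound is tight up to a constant on average over the users. Three consequences illustrate its scope.

- If the symmetries of the network act transitively on the users, then $1+\lceil30L/N\rceil$ paths per user are optimal.
- Loop-free hop-by-hop splitting in any topology can be reproduced by splitting each user at one router at most. The condition is that paths cross at most $D$ splitting routers, and that each user is smaller than $1/(7D)$ of the traffic to its destination on every used link leaving such a router.
- In a three-stage Clos network whose demand graph has constant spectral gap, and whose links are loaded to a constant fraction of capacity, a constant number of paths per user reproduces perfectly even splitting.

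Earlier work on path limits bounds the loss rather than showing that it vanishes. Bi, Tan and Tang [3] bound it under path cardinality constraints. The Shapley–Folkman lemma [4] and its refinements [5]–[8] bound duality gaps of general separable problems. The closest of these, due to Bi and Tang [6], controls the sum of the numbers of points used by the summands, but the individual numbers cannot be prescribed. Discrepancy theorems, including the recent proof of the Komlós conjecture [9], round every variable and leave an error in the constraints.

The closest exact result known to us is Dobbins' theorem that any point of an $nk$-dimensional polytope is the barycenter of $n$ points of its $k$-faces [10], extended in [11]. It concerns copies of one polytope, and its proof depends on their symmetry. Users generally have different path sets and rates. Theorem 2 below treats different polytopes, with a quantitative condition in place of symmetry.

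Several of our tools come from elsewhere. Lewis weights [12] are the standard sampling probabilities for approximating $\ell_1$ norms [13], [14]. Deriving a simultaneous choice from connectivity conditions on all subsets is the method behind the topological Hall theorem of Aharoni and Haxell [15]. Obtaining connectivity from a Morse index follows Andreotti and Frankel [16]. Counting useful directions by a trace bound is familiar from potential-based discrepancy arguments such as [17].

Section II gives the model. Section III states the main results, and Section IV proves the geometric theorem behind them. Section V estimates the number of paths in several classes of networks, and Section VI concludes.

## II. Model and Notations

We use the model of [1]. There are $L$ links with capacity vector $c>0$, and $N$ users. User $i$ has a finite nonempty set $P^i$ of distinct paths, and the index sets $P^i$ are disjoint. The column $R_p\in\{0,1\}^L$ of the routing matrix $R$ lists the links of path $p$. An *allocation* is a vector $x\ge0$ of path rates. Its block $x^i$ belongs to user $i$, who receives rate $d_i=\|x^i\|_1$ and uses $\|x^i\|_0$ paths.

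Each utility $U^i$ is increasing and concave on $(0,\infty)$, and $U^i(0)$ is its limit at zero, possibly $-\infty$. The multipath problem is

$$\max_{x\ge0}\ \sum_iU^i(\|x^i\|_1)\quad\text{s.t.}\quad Rx\le c. \tag{1}$$

Given positive integers $k_i$, the limited problem is

$$\max_{x\ge0}\ \sum_iU^i(\|x^i\|_1)\quad\text{s.t.}\quad Rx\le c,\quad\|x^i\|_0\le k_i\ \ \forall i. \tag{2}$$

Both maxima are attained. We denote them by $opt_M$ and $opt_k$, and call their difference the performance gap.

Fix an allocation $x$. A user is *split* if it uses at least two paths. For each path $p$ used by a split user $i$, define the *deviation vector*

$$z_p=x_p(R_p-\bar R^i),\qquad\bar R^i=\frac1{d_i}\sum_{p\in P^i}x_pR_p .$$

These vectors are nonzero, because the $R_p$ are distinct vertices of a cube. Let $r\le L$ be the dimension of their span.

**Definition 1.** *Positive weights $w_p$ are* **admissible** *for a finite family of vectors $z_p\in\mathbf R^L$ if*

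$$(q^Tz_p)^2\le w_p^2\sum_{p'}\frac{(q^Tz_{p'})^2}{w_{p'}}\qquad\text{for all }p\text{ and all }q\in\mathbf R^L. \tag{3}$$

Put $M=\sum_pz_pz_p^T/w_p$, and let $M^+$ be its pseudoinverse. Then (3) says that $z_p^TM^+z_p\le w_p^2$.

For nonzero vectors there is a unique positive $w$ with $z_p^TM^+z_p=w_p^2$ for all $p$. These are the $\ell_1$ *Lewis weights*, and the iteration $w_p\leftarrow(z_p^TM^+z_p)^{1/2}$ converges to them geometrically [12], [14, Lemma 3.2 and Corollary 3.4].

For any weights, write $w^i$ for the total weight of the deviation vectors of user $i$. It is zero if the user is not split.

**Definition 2.** *The* **splitting index** *$\tau_i(x)$ is the value of $w^i$ for the Lewis weights of the deviation vectors of $x$.*

Since Lewis weights satisfy $w_p=z_p^TM^+z_p/w_p$, we have

$$\sum_i\tau_i(x)=\operatorname{tr}(M^+M)=r\le L. \tag{4}$$

## III. Conditions for Zero Performance Gap

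### A. A bound for every user

Our main result distributes the $N+L$ paths of [1, Theorem 4] among the users.

**Theorem 1.** *Let $x$ be an allocation and let $w$ be admissible for its deviation vectors. There is an allocation $x'$, using only paths used by $x$, that has the same user rates, satisfies $Rx'=Rx$, and has all of the following properties.*

*(a) Every user $i$ uses at most $1+\lceil30w^i\rceil$ paths. For Lewis weights this is $1+\lceil30\tau_i(x)\rceil$.*

*(b) Suppose that a split user $i$ has $w_p<x_p/(7d_i)$ on all its used paths. Then under $x'$ it uses either one path or two paths that are adjacent vertices of $\operatorname{conv}\{R_p:p\in P^i,\ x_p>0\}$.*

*(c) At most $N+r$ paths are used in total.*

We derive Theorem 1 from a statement about arbitrary point sets, which is proved in Section IV.

**Theorem 2.** *For $i=1,\dots,N$, let $\{a_p:p\in P^i\}$ be a finite set of at least two points in $\mathbf R^L$. Let $\bar a_i=\sum_{p\in P^i}\pi_pa_p$ be a convex combination with positive coefficients. Let $w$ be admissible for the vectors $z_p=\pi_p(a_p-\bar a_i)$, and put $w^i=\sum_{p\in P^i}w_p$. Then*

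$$\sum_i\bar a_i=\sum_ib_i,$$

*where each $b_i$ is a convex combination of at most $1+\lceil30w^i\rceil$ of the points $a_p$, $p\in P^i$. Moreover, $b_i$ lies in a face of dimension at most one of $\operatorname{conv}\{a_p:p\in P^i\}$ whenever $w_p<\pi_p/7$ for all $p\in P^i$.*

*Proof:* (Theorem 1) Leave the users that are not split unchanged. Apply Theorem 2 to the used paths of the others, with $a_p=d_iR_p$ and $\pi_p=x_p/d_i$. The vectors $z_p$ are then the deviation vectors. Multiplying the coefficients of $b_i$ by $d_i$ gives an allocation with properties (a) and (b).

On the paths used by $x$, the linear map from allocations to user rates and link loads has rank at most $N+r$. Indeed, the changes that preserve user rates are mapped onto the span of the $z_p$. Now take a vertex of the polytope of allocations that have the required rates and loads and use only the paths just selected. It uses at most $N+r$ paths and retains (a) and (b). ■

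**Remark 1.** Spare capacity can be counted as flexibility. Suppose that $Rx\le c$. For each link with slack $s_l=(c-Rx)_l>0$, add to the family $s_l$ times the $l$th unit vector. For weights admissible for the enlarged family, (a) and (b) hold with $Rx'\le c$ in place of $Rx'=Rx$. To see this, give Theorem 2 one more set for each such link, consisting of the added vector and its negative, each with coefficient $1/2$ and half of the added weight. Adding vectors cannot increase the Lewis weights of the original ones [14, Lemma 5.5].

### B. Characterization and tightness

We can now answer the question of [1] up to the factor 30.

**Theorem 3.** *For any network and any limits $k_i$, the following hold.*

*(a) If some solution $x$ of (1) has $\tau_i(x)\le(k_i-1)/30$ for all $i$, then $opt_k=opt_M$.*

*(b) If $opt_k=opt_M$, then some solution $x$ of (1) has $\tau_i(x)\le k_i-1$ for all $i$.*

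*Proof:* In (a), $1+\lceil30\tau_i(x)\rceil\le k_i$. Theorem 1 therefore gives a feasible point of (2) with the optimal rates.

In (b), let $x$ solve (2), and hence (1). Take its Lewis weights, and let $M_i$ be the part of $M$ contributed by user $i$. The deviation vectors of this user sum to zero, so $M_i$ has rank at most $k_i-1$. Since $0\preceq M_i\preceq M$, we get $\tau_i(x)=\operatorname{tr}(M^+M_i)\le k_i-1$. ■

The substance of Theorem 3 is part (a). It can be tested on any optimal allocation, including one in which every user is spread over all its paths. Failure of the test at one optimal allocation does not prove that the gap is positive.

**Theorem 4.** *(a) Fix a nonempty set of paths for each user. For Lebesgue-almost every allocation $x$ using exactly these paths, any allocation on these paths with the same rates and loads uses at least $\sum_i(1+\tau_i(x))$ paths in total.*

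*(b) For all $N\ge1$ and $L\ge2$, there is a network with an optimal allocation in which every splitting index equals $\tau=(L-1)/N$, while every optimal allocation gives some user at least $1+\lceil\tau\rceil$ paths.*

*Proof:* For (a), the map to rates and loads has rank exactly $N+r$ on the given paths. Any smaller number of columns spans a proper subspace of its image. The preimages of these finitely many subspaces form a null set. Now apply (4).

For (b), take $L$ parallel links whose capacities are linearly independent over the rationals. All users have logarithmic utility and may use every link. Every optimum fills all links and gives each user the rate $\sum_lc_l/N$. If each user takes $c_l/N$ on link $l$, then $r=L-1$, and the indices are equal by uniqueness of the Lewis weights.

In any optimum, the graph joining users to the links they use is connected. Otherwise a proper nonempty subset of the capacities would sum to a rational multiple of $\sum_lc_l$. So at least $N+L-1$ paths are used. ■

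Thus the constant 30 in Theorem 1 cannot be replaced by a constant below one. Letting $N$ grow in (b) also shows that arbitrarily small indices do not make single-path routing exact.

## IV. Proof of the Decomposition Theorem

We continue to call the indices $i$ of Theorem 2 users. For each set $S$ of users we construct a potential that rewards the users in $S$ for becoming sparse, and charges the others for absorbing the resulting change of load. A topological lemma then makes all users sparse together.

### A. A topological criterion

**Lemma 1.** *Let $E$ be a finite-dimensional affine space, and let $g_1,\dots,g_N:E\to\mathbf R$ be concave. For each nonempty $S\subseteq\{1,\dots,N\}$, let $\Psi_S$ be a smooth function on an open subset of $E$, with compact sublevel sets. Put $K_S=\{\Psi_S<0\}$, and assume the following.*

*(i) The sets $K_S$ have a common point, and $K_S\subseteq K_{S'}$ whenever $S\subseteq S'$.*

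*(ii) If $y\in K_S$ and $g_i(y)>0$ for all $i\in S$, then $\nabla^2\Psi_S(y)$ has at least $|S|+1$ negative eigenvalues.*

*Then for every $\eta>0$ there is a point $y\in K_{\{1,\dots,N\}}$ with $g_i(y)\le\eta$ for all $i$.*

The proof is in the Appendix.

Condition (ii) explains the role of two paths. A user on three or more paths has at least two free directions. The lemma needs only slightly more than one per user, and the surplus pays for the link constraints.

### B. Potentials of a single user

Let $W$ be the span of the $z_p$, with inner product $\langle v,v'\rangle=v^TM^+v'$ and norm $|\cdot|$. A star denotes the adjoint for this inner product. Put $v_p=z_p/w_p$ and $\ell_p=w_p/\pi_p$. Admissibility and the definition of $M$ give

$$|v_p|\le1,\qquad|a_p-\bar a_i|\le\ell_p,\qquad\sum_pw_pv_pv_p^*=I. \tag{5}$$

Call user $i$ *light* if $\ell_p<1/7$ for all $p\in P^i$. Define points $u_p$, a linear map $A_i$ with $A_iu_p=a_p$, and an integer $m_i\ge1$ as follows.

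- For a light user, $u_p=a_p$, $A_i$ is the identity, and $m_i=1$.
- For any other user, the $u_p$ are the unit vectors of $\mathbf R^{P^i}$, and $m_i=\lceil30w^i\rceil$.

Let $\Pi_i$ be the convex hull of these points, let $H_i$ be its affine hull, and put $\bar u_i=\sum_{p\in P^i}\pi_pu_p$. It suffices to find points $y_i$, each in a face of $\Pi_i$ of dimension at most $m_i$, with $\sum_iA_iy_i=\sum_i\bar a_i$.

We first describe how a user absorbs load. For $s\in(-\frac12,\frac12)^{P^i}$, put $\bar s=\sum_p\pi_ps_p$ and

$$Y_i(s)=\bar u_i+\sum_p\pi_ps_p(u_p-\bar u_i)=\sum_p\pi_p(1+s_p-\bar s)u_p .$$

Since $|s_p-\bar s|<1-\pi_p$, the coefficient of $u_p$ lies strictly between $\pi_p^2$ and $2\pi_p$. Hence the image $O_i$ of $Y_i$ is an open subset of $H_i$ whose closure lies in the relative interior of $\Pi_i$. Also,

$$A_iY_i(s)=\bar a_i+\sum_pw_ps_pv_p . \tag{6}$$

On $(-\frac12,\frac12)$, let $h(s)$ be $9s^2/2$ plus a smooth nonnegative convex function that vanishes for $s^2\le2/9$ and tends to infinity at $\pm\frac12$. Then $h''(s)=9$ when $s^2\le2/9$, and $h(s)>1$ otherwise. For $y\in O_i$ define

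$$\varphi_i(y)=\min\Big\{\sum_pw_ph(s_p):Y_i(s)=y\Big\}.$$

The objective has positive definite Hessian and tends to infinity at the boundary of the cube. The minimizer is therefore unique, and it is smooth in $y$ by the implicit function theorem. So $\varphi_i$ is smooth and nonnegative, has compact sublevel sets, and vanishes at $\bar u_i$.

Let $s$ be the minimizer at $y$. For any vector $\sigma$ and small $|t|$, we have $\varphi_i(Y_i(s+t\sigma))\le\sum_pw_ph(s_p+t\sigma_p)$, with equality at $t=0$. Thus

$$\nabla^2\varphi_i(y)[\xi,\xi]\le\sum_pw_ph''(s_p)\sigma_p^2\qquad\text{for }\xi=\sum_p\pi_p\sigma_p(u_p-\bar u_i). \tag{7}$$

The next lemma supplies the potential of a user that is being made sparse.

**Lemma 2.** *For each $i$ there is a smooth function $\chi_i$ on $H_i$, negative on $O_i$, with the following property. For every $y\in\Pi_i$ and every face $F$ of dimension greater than $m_i$, there is a finite, possibly empty, list of vectors $\xi_j$ parallel to $F$ such that*

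$$\nabla^2\chi_i(y)[\xi_j,\xi_{j'}]=-9\delta_{jj'},\qquad\sum_j\big(1-|A_i\xi_j|^2\big)\ge1+w^i-\chi_i(y). \tag{8}$$

*Proof:* A light user has $w^i<1/7$, so

$$\chi_i(y)=-21|y-\bar a_i|^2-\big(\tfrac17-w^i\big)$$

is negative. Choose two orthogonal vectors parallel to $F$, each of squared norm $3/14$. The Hessian identity holds, and the sum in (8) equals $11/7$. By (5), $|y-\bar a_i|\le1/7$ on $\Pi_i$. The right side of the inequality is therefore at most $1+\frac37+\frac17=\frac{11}7$.

For any other user, $\Pi_i$ is the probability simplex. Put

$$e_p=\exp(-9\ell_py_p),\qquad\chi_i(y)=\sum_{p\in P^i}(1-e_p)-18w^i .$$

On $O_i$ we have $1-e_p\le9\ell_py_p<18w_p$, so $\chi_i<0$ there.

The face $F$ has a set $V$ of at least $m_i+2$ vertices. Let $V'=\{p\in V:e_p>1/9\}$. On $\mathbf R^{V'}$ use the Euclidean norm whose square is $\sum_p9e_p\ell_p^2\xi_p^2$. Let the $\xi_j$ be an orthonormal basis of the subspace $\sum_p\xi_p=0$. They satisfy the Hessian identity, and there are at least $|V'|-1$ of them.

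On this subspace, $A_i$ agrees with the map $\xi\mapsto\sum_p\xi_p(a_p-\bar a_i)$. By (5), the squared Hilbert–Schmidt norm of that map on all of $\mathbf R^{V'}$ is at most $\sum_{p\in V'}1/(9e_p)$. Using $0<e_p\le1$, we obtain

$$\begin{aligned}
\sum_j\big(1-|A_i\xi_j|^2\big)&\ge\sum_{p\in V'}\frac{e_p-1/9}{e_p}-1\ \ge\ \sum_{p\in V}\big(e_p-\tfrac19\big)-1\\
&\ge\tfrac89(m_i+2)-1-18w^i-\chi_i(y).
\end{aligned}$$

Finally, $\frac89(m_i+2)-2=(8m_i-2)/9\ge\frac23m_i\ge20w^i$, which gives (8). ■

### C. Proof of Theorem 2

We apply Lemma 1 on the affine space

$$E=\Big\{y\in\prod_iH_i:\ \sum_iA_iy_i=\sum_i\bar a_i\Big\}.$$

*Step 1: the functions.* Describe $\Pi_i$ inside $H_i$ by affine facet inequalities $\lambda_{ij}\ge0$, for $1\le j\le n_i$. For a set $J$ of facets, let $F_J$ be the face of $\Pi_i$ on which all $\lambda_{ij}$ with $j\in J$ vanish. The empty face has dimension $-1$.

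Take $\eta>0$ so small that $\lambda_{ij}>\eta$ on $O_i$ for all $i$ and $j$. Define the concave functions

$$g_i(y)=\min_{J:\ \dim F_J\le m_i}\ \sum_{j\in J}\lambda_{ij}(y_i)-n_i\eta .$$

Let $\omega\ge0$ be smooth on $(0,\infty)$, equal to zero on $[\eta,\infty)$, and tending to infinity at zero. Put

$$\Psi_S(y)=\sum_{i\in S}\Big(\chi_i(y_i)+\sum_j\omega(\lambda_{ij}(y_i))\Big)+\sum_{i\notin S}\varphi_i(y_i).$$

Its domain consists of the $y\in E$ with $y_i$ in the relative interior of $\Pi_i$ for $i\in S$, and $y_i\in O_i$ for $i\notin S$. The term of each user is bounded below and has compact sublevel sets, so $\Psi_S$ has compact sublevel sets.

On $O_i$ the terms in $\omega$ vanish and $\chi_i<0\le\varphi_i$. Adding a user to $S$ therefore enlarges $K_S$. The point $(\bar u_1,\dots,\bar u_N)$ lies in every $K_S$. This verifies (i).

*Step 2: a family of directions.* Let $y\in K_S$ satisfy $g_i(y)>0$ for all $i\in S$.

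For $i\in S$, let $J=\{j:\lambda_{ij}(y_i)\le\eta\}$. Since $g_i(y)>0$, the face $F_J$ has dimension greater than $m_i$. The terms in $\omega$ are locally constant along directions parallel to $F_J$. Let $\xi_{ij}$ be the vectors that Lemma 2 gives for $y_i$ and $F_J$, and let $n$ be their total number over $i\in S$.

For $i\notin S$, take the minimizer $s$ that defines $\varphi_i(y_i)$. Among the indices $p$ of these users, let $\Lambda$ contain those with $s_p^2\le2/9$. All their other indices have $h(s_p)>1$, so

$$\sum_{p\notin\Lambda}w_p\le\sum_{i\in S}w^i+\sum_{i\notin S}\varphi_i(y_i), \tag{9}$$

where the left side runs over the indices of all users.

Given $\alpha\in\mathbf R^\Lambda$ and $\beta\in\mathbf R^n$, move each user $i\in S$ in the direction $\sum_j\beta_{ij}\xi_{ij}$. Move the other users as in (7), with $\sigma_p=\alpha_p/\sqrt{w_p}$ on $\Lambda$ and $\sigma_p=0$ elsewhere. By (6), this direction is parallel to $E$ exactly when

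$$G_+\alpha+G_-\beta=0, \tag{10}$$

where

$$G_+\alpha=\sum_{p\in\Lambda}\alpha_p\sqrt{w_p}\,v_p,\qquad G_-\beta=\sum_{i,j}\beta_{ij}A_i\xi_{ij}.$$

By (7) and (8), the second derivative of $\Psi_S$ in such a direction is at most $9Q(\alpha,\beta)$, where $Q(\alpha,\beta)=\|\alpha\|_2^2-\|\beta\|_2^2$.

*Step 3: counting negative directions.* By (5), the operator

$$T=I-G_+G_+^*+G_-G_-^*=\sum_{p\notin\Lambda}w_pv_pv_p^*+G_-G_-^*$$

on $W$ is positive semidefinite. Let $W_0$ be the span of its eigenvectors with eigenvalue below one. The codimension $\nu$ of $W_0$ is at most $\operatorname{tr}T$.

For nonzero $\zeta\in W_0$,

$$Q(G_+^*\zeta,-G_-^*\zeta)=\langle\zeta,(I-T)\zeta\rangle>0 .$$

The vectors $(G_+^*\zeta,-G_-^*\zeta)$, $\zeta\in W_0$, thus form a subspace on which $Q$ is positive definite. By Sylvester's law of inertia, its $Q$-orthogonal complement contains an $n$-dimensional subspace on which $Q$ is negative definite.

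On that complement, $G_+\alpha+G_-\beta$ is orthogonal to $W_0$. Condition (10) therefore imposes at most $\nu$ further equations. We obtain a space of dimension at least $n-\nu$ in which every nonzero element gives a direction of strictly negative second derivative. In particular, no nonzero element gives the zero direction, so $\nabla^2\Psi_S(y)$ has at least $n-\nu$ negative eigenvalues. By (5), (8) and (9),

$$\begin{aligned}
n-\nu&\ge\sum_{i\in S}\sum_j\big(1-|A_i\xi_{ij}|^2\big)-\sum_{p\notin\Lambda}w_p\\
&\ge|S|-\sum_{i\in S}\chi_i(y_i)-\sum_{i\notin S}\varphi_i(y_i)\\
&\ge|S|-\Psi_S(y)\ >\ |S|.
\end{aligned}$$

This verifies (ii).

*Step 4: the limit.* For every sufficiently small $\eta$, Lemma 1 gives a point $y\in E\cap\prod_i\Pi_i$ with

$$\min_{J:\ \dim F_J\le m_i}\ \sum_{j\in J}\lambda_{ij}(y_i)\le(n_i+1)\eta\qquad\forall i .$$

Take a convergent subsequence as $\eta\to0$. At the limit, each $y_i$ lies in a face of dimension at most $m_i$. The points $b_i=A_iy_i$ have the required properties. ■

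## V. Estimation of the Number of Paths

For a given allocation, the indices can be computed by the iteration in Section II. We now bound them directly from the structure of the network.

### A. Networks without a dominant user

For link prices $q\in\mathbf R^L$, let $D_i(q)=\sum_p|q^Tz_p|$, summed over the deviation vectors of user $i$. It measures how much the prices of that user's paths differ.

**Corollary 1.** *Suppose that a solution of (1) satisfies $D_i(q)\le\sigma_i\sum_jD_j(q)$ for all $q$ and $i$, where $\sigma_i\ge0$. Then the gap is zero for $k_i=1+\lceil30\sigma_iL\rceil$. In particular, two paths suffice if all $\sigma_i\le1/(30L)$.*

*Proof:* Take the Lewis weights, and let $q$ be a centered Gaussian vector with covariance $M^+$. Then $\mathbb E|q^Tz_p|=\sqrt{2/\pi}\,w_p$. Taking expectations in the hypothesis and using (4) gives $\tau_i\le\sigma_iL$. ■

An *automorphism* of a network permutes its links, users and paths, preserving capacities, utilities, path ownership and incidence.

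**Corollary 2.** *If the orbit of user $i$ under the automorphism group has size $N_i$, then the gap is zero for $k_i=1+\lceil30L/N_i\rceil$.*

*Proof:* Averaging a solution of (1) over the group gives an invariant solution. Its Lewis weights are invariant by uniqueness, so (4) gives $N_i\tau_i\le L$. ■

### B. A quadratic test

It is often convenient to take weights proportional to the path rates.

**Corollary 3.** *Let $x$ be an allocation with positive user rates, and partition the users into classes. Suppose that each class $C$ has a constant $\kappa_C\ge0$ such that*

$$\big(q^T(R_p-\bar R^i)\big)^2\le\kappa_C\sum_{j\in C}\sum_{p'\in P^j}x_{p'}\big(q^T(R_{p'}-\bar R^j)\big)^2 \tag{11}$$

*for all $q$ and all paths $p$ used by users $i\in C$. Then the rates and loads of $x$ can be reproduced with at most $1+\lceil30\kappa_Cd_i\rceil$ paths for each $i\in C$. In the same allocation, every user with $\kappa_Cd_i<1/7$ uses one path or two adjacent paths, in the sense of Theorem 1(b).*

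*Proof:* Put $w_p=\kappa_Cx_p$ on the used paths of the split users in $C$. Multiplying (11) by $x_p^2$ gives (3), even with the sum restricted to $C$. Since $w^i=\kappa_Cd_i$ for a split user, Theorem 1 applies. ■

### C. Hop-by-hop splitting

Suppose that traffic for destination $t$ follows an acyclic subgraph. Each node other than $t$ divides this traffic among its outgoing links in fixed positive proportions, regardless of its source. If users may take any path in the graph, then (1) has a solution of this form: aggregate an optimal flow by destination, cancel directed cycles, and split proportionally.

Let $f_l^t$ be the traffic for $t$ on link $l$. Call a link *branching* if its tail has at least two outgoing links in the subgraph. Define

$$\kappa_t=\max_p\ \sum_{l\in p,\ l\text{ branching}}\frac1{f_l^t},$$

where $p$ ranges over the used paths to $t$.

**Corollary 4.** *The rates and loads of such an allocation can be reproduced with at most $1+\lceil30\kappa_td_i\rceil$ paths for each user $i$ with destination $t$. In the same allocation, every user with $\kappa_td_i<1/7$ uses one path, or two paths that separate once and rejoin once.*

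*Proof:* Discard users of rate zero and group the rest by destination. Fix $q$ and $t$, and regard the proportions as transition probabilities. Let $\mu(u)$ be the expected price of the route from node $u$ to $t$. For $l=(u,v)$ put $\delta_l=q_l+\mu(v)-\mu(u)$.

Then $q^T(R_p-\bar R^i)=\sum_{l\in p}\delta_l$. The terms are martingale differences along the route, and they vanish on links that are not branching. The double sum in (11) therefore equals $\sum_lf_l^t\delta_l^2$. The Cauchy–Schwarz inequality gives (11) with constant $\kappa_t$.

Two paths of a user visit their common nodes in the same order, because the subgraph is acyclic. Suppose they differ on two stretches between consecutive common nodes. Exchanging one stretch gives two other used paths with the same sum of incidence vectors, so the original paths are not adjacent. ■

### D. Clos networks

A three-stage Clos network has $m$ middle switches. Each is joined to every ingress switch and every egress switch by a link of unit capacity. A user has one ingress switch, one egress switch, and one path through each middle switch. Any feasible rates can be carried by the even splitting $x_p=d_i/m$.

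The *demand graph* has the ingress and egress switches as vertices, and an edge of weight $d_i>0$ for each user. Its *spectral gap* is the second smallest eigenvalue of its normalized Laplacian.

**Corollary 5.** *Suppose that the demand graph has spectral gap $\gamma>0$, and that even splitting puts a load of at least $\rho>0$ on every link. Then exactly the same loads can be obtained with at most*

$$1+\lceil60d_i/(\gamma\rho)\rceil$$

*paths for each user $i$, and with at most two paths for each user with $d_i<\gamma\rho/14$.*

*Proof:* Let $s_i$ and $t_i$ be the switches of user $i$. All weighted degrees are at least $\rho m$. Hence any function $f$ on the vertices, with degree-weighted mean $\bar f$, satisfies

$$(f_{s_i}-f_{t_i})^2\le\frac2{\rho m}\sum_v\deg(v)(f_v-\bar f)^2\le\frac2{\gamma\rho}\sum_j\frac{d_j}m(f_{s_j}-f_{t_j})^2 .$$

Fix $q$ and a middle switch. At an ingress switch, let $f$ be the price of its link to that middle switch minus the average price of its $m$ links. At an egress switch, let $f$ be the negative of the corresponding difference.

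For the path $p$ of user $i$ through that middle switch, $q^T(R_p-\bar R^i)=f_{s_i}-f_{t_i}$. So (11) holds for a single class with $\kappa=2/(\gamma\rho)$. ■

When no user exceeds the capacity of one link, the bound is at most $1+\lceil60/(\gamma\rho)\rceil$. This is the constant referred to in the introduction, and it requires that restriction $d_i\le1$ on the rates. It does not depend on $m$ or on the number of switches.

## VI. Conclusion

We determined, up to a universal factor in the splitting indices, when per-user path limits leave the optimal multipath utility unchanged. The number of paths that a user needs is controlled by its share of the network's flexibility. When all shares are at most $1/30$ at an optimal allocation, a second path removes the cost of not splitting entirely.

Two questions remain. The best constant in Theorem 1(a) lies between 1 and 30. Also, although the indices are easy to compute, we do not know whether the sparse allocation can be found in polynomial time.

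## Appendix

### A. Proof of Lemma 1

We use two classical results. Let $B^j$ be the closed $j$-dimensional ball. Let $\Delta$ be the simplex with vertices $1,\dots,N$, and let $\Delta_S$ be its face spanned by $S$.

*Morse theory.* Let $\Theta$ be a smooth function on a manifold, with compact sublevel sets and nondegenerate critical points. Let $t<t'$ be regular values. Suppose that the Hessian has more than $j$ negative eigenvalues at every critical point with value in $(t,t')$. Then every continuous map $B^j\to\{\Theta\le t'\}$ that sends the boundary into $\{\Theta\le t\}$ can be deformed into $\{\Theta\le t\}$ with its boundary fixed. This follows from [18, Theorems 3.1 and 3.2, Remark 3.3] and cellular approximation, since all attached cells have dimension greater than $j$.

*The KKM lemma* [19]. If closed sets $C_1,\dots,C_N\subseteq\Delta$ satisfy $\Delta_S\subseteq\bigcup_{i\in S}C_i$ for every nonempty $S$, then they have a common point.

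*Proof:* Fix $\eta>0$ and a Euclidean norm on the directions of $E$. Put

$$X_S=\{y\in K_S:\min_{i\in S}g_i(y)<\eta\}.$$

These sets increase with $S$.

*Step 1: a deformation.* We claim that for $j\le|S|-1$, every continuous $f:B^j\to K_S$ with $f(\partial B^j)\subseteq X_S$ can be deformed within $K_S$ into $X_S$, with its boundary fixed.

Write $\Psi=\Psi_S$ and $g=\min_{i\in S}g_i$, which is concave. Choose $\epsilon\in(0,\eta/5)$ such that $g<\eta-5\epsilon$ on $f(\partial B^j)$. By Sard's theorem there is a regular value $b<0$ of $\Psi$ with $\Psi<b$ on $f(B^j)$. Put $K=\{\Psi<b\}$.

Since $\{\Psi\le b\}$ is compact and $b$ is regular, there is $\theta>0$ such that every point of $K$ satisfies

$$b-\Psi\ge\theta\quad\text{or}\quad\|\nabla\Psi\|\ge\theta. \tag{12}$$

Mollify $g$ to obtain a smooth concave function $g_0$ with $|g_0-g|<\epsilon/2$ on $K$. Put $\Gamma=1+\sup_K\|\nabla g_0\|$. Choose $\delta>0$ so small that

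$$\delta/\theta\le\epsilon,\qquad\sqrt{\delta\Gamma/\theta}\le\epsilon,\qquad\delta/(b-\Psi)\le\epsilon\ \text{ on }f(B^j).$$

On $K$ define

$$\Theta=g_0+a+\frac\delta{b-\Psi},$$

where $a$ is affine, with $|a|<\epsilon/2$ on $K$ and $\|\nabla a\|\le1$. By Sard's theorem, applied to the gradient of the other two terms, we can choose $a$ so that all critical points of $\Theta$ are nondegenerate.

The function $\Theta$ has compact sublevel sets. It satisfies $\Theta>g-\epsilon$ on $K$, and $\Theta<\eta-3\epsilon$ on $f(\partial B^j)$. Choose a regular value $t\in(\eta-3\epsilon,\eta-\epsilon)$. Then

$$f(\partial B^j)\subseteq\{\Theta\le t\}\subseteq X_S .$$

At a critical point of $\Theta$ we have $\delta\|\nabla\Psi\|/(b-\Psi)^2\le\Gamma$. Either alternative in (12) then gives $\delta/(b-\Psi)\le\epsilon$, so $g>\Theta-2\epsilon$ there. If the critical value exceeds $t$, then $g>\eta-5\epsilon>0$, and hypothesis (ii) applies. Moreover,

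$$\nabla^2\Theta=\nabla^2g_0+\frac{\delta\,\nabla^2\Psi}{(b-\Psi)^2}+\frac{2\delta\,\nabla\Psi\nabla\Psi^T}{(b-\Psi)^3}.$$

The first term is negative semidefinite, the second has at least $|S|+1$ negative eigenvalues, and the third has rank at most one. So $\nabla^2\Theta$ has at least $|S|>j$ negative eigenvalues. Apply the Morse theorem with a regular value $t'>t$ that exceeds $\max\Theta\circ f$. This proves the claim.

*Step 2: a map from the simplex.* We construct a continuous map $\Phi:\Delta\to E$ with $\Phi(\Delta_S)\subseteq X_S$ for all nonempty $S$. Begin with the constant map to a common point of the $K_S$. Throughout, we keep $\Phi(\Delta_S)\subseteq K_S$ for all $S$.

Suppose that $\Phi(\Delta_S)\subseteq X_S$ already holds whenever $|S|\le j$, starting from $j=0$. If $|S|=j+1$, the boundary of $\Delta_S$ is mapped into $X_S$, because these sets increase with $S$. By Step 1, deform $\Phi$ on each such face into $X_S$, keeping all smaller faces fixed.

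Extend these deformations to the larger faces $\Delta_{S'}$ in order of dimension, using a retraction of $\Delta_{S'}\times[0,1]$ onto

$$(\Delta_{S'}\times\{0\})\cup(\partial\Delta_{S'}\times[0,1]).$$

By (i), the values already defined on this set lie in $K_{S'}$, so the extension stays in $K_{S'}$. Induction on $j$ gives $\Phi$.

The closed sets $C_i=\{u\in\Delta:g_i(\Phi(u))\le\eta\}$ now satisfy the hypothesis of the KKM lemma. If $u$ is a common point, then $y=\Phi(u)$ proves Lemma 1. ■
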